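# An entropy threshold for joint catalytic priors in logistic regression

Claude

*Autonomous unpublished manuscript*

The joint catalytic prior treats the weight τ of the synthetic data as unknown and has a hyperparameter γ, introduced to control the tail of τ. We ask whether this prior still stabilizes a large logistic regression. The answer depends on whether γH exceeds one, where H is the entropy of a response under the simpler model. A nonasymptotic inequality, valid for every synthetic design, shows that the prior fixes the fraction of entropy explained by the covariates near min{1, 1/(γH)}. For Gaussian covariates and independently generated synthetic covariates, the posterior is stable at every ratio of sample size n to dimension p when γH > 1. When γH < 1 and n/p is below a constant, it collapses: τ has a Gamma limit that ignores the signal, and the posterior mean of the coefficients has norm at least of order p. The recommended default γ = 1 always has γH < 1. Just below the separability boundary, the posterior of τ then has two separated peaks, and the Gibbs sampler mixes exponentially slowly.

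catalytic priors | hyperpriors | separation | phase transition | Gibbs sampling

Huang, Stein, Rubin, and Kou (1) stabilize a large working model by adding synthetic observations, of total weight τ, generated from a simpler model. Because τ is hard to choose, they also propose a joint prior for τ and the coefficient vector β. It has two hyperparameters, with default values (α, γ) = (2, 1). They prove that the prior is proper, that β has moments of all orders below α, and that the density of τ has exponential decay rate 1/γ.

These results concern the tails. They do not say how much synthetic data the joint prior actually supplies. We find that, in high dimensions, 1/γ is the number of nats per response that the prior requires the covariates to explain. A binary response contains at most log 2 ≈ 0.69 nats, so the default asks for more than is available. The prior then moves to models with essentially deterministic responses, and τ stays bounded as p grows. We prove that the posterior can inherit this behavior even when n is proportional to p, and that a different choice of γ prevents it.

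> **Significance.** Putting a prior on a tuning parameter is meant to let the data choose it. For catalytic priors in large logistic regressions, the default way of doing so can remove the regularization altogether. We locate the threshold and give a remedy that requires no additional computation.

## Related Results

The closest high-dimensional theory treats τ as given. Li and Huang (2) prove that the posterior mode stays bounded when τ is at least proportional to p, and they derive its exact asymptotics. Refs. 3 and 4 study a related conjugate penalty. The joint prior and its default have been carried over to Cox regression, again with results on properness and moments (5). We know of no earlier description of the joint prior, or of its posterior, as p grows.

Unnormalized joint power priors are known to push their power parameter toward zero (6, 7). Vague normal priors are known to place logistic probabilities near 0 and 1 (8). Under separation, heavy-tailed priors can leave posterior moments infinite in fixed dimension (9). The collapse found here affects the bulk of the posterior and begins at an exact value of the hyperparameter.

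Our proofs use the perspective transformation of a convex function, as in ref. 10. They also use two ideas from the perceptron literature: a half-space estimate due to Talagrand, and truncation of the log partition function (11, 12). The separability boundary is that of Candès and Sur (13).

## Formulation of the Joint Prior

**The prior.** Let $\sigma(t)=1/(1+e^{-t})$. Write $E_*$ for the average over synthetic pairs $(X^*,Y^*)$, with $X^*\in\mathbb R^p\setminus\{0\}$ and $Y^*\in[0,1]$. This may be an average over M points or over a population with finite second moments. Define

$$V(\beta)=E_*\big[\log(1+e^{X^{*\top}\beta})-Y^*X^{*\top}\beta\big],\qquad N(\beta)=E_*\big[(X^{*\top}\beta)_+-Y^*X^{*\top}\beta\big].$$

Since $N\le V\le N+\log2$, the catalytic prior $e^{-\tau V}$ is proper exactly when $N(\beta)>0$ for all $\beta\ne0$. We assume this, and we take $\alpha\ge1$. Put

$$H=\min_\beta V(\beta)\le\log 2,\qquad a=1/\gamma-H .$$

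If the simpler model is Bernoulli(μ) and $Y^*\equiv\mu$, and the working model has an intercept, then H is the Bernoulli(μ) entropy. The joint prior in Eqs. 15 and 17 of ref. 1 is

$$\pi_{\alpha,\gamma}(\tau,\beta)\propto\tau^{p+\alpha-1}\exp\{-\tau(a+V(\beta))\}.\tag*{[1]}$$

**Residual entropy.** Let $h(t)=\log(1+e^t)-t\sigma(t)$ be the entropy of a Bernoulli variable with logit t. The entropy left unexplained by β is

$$S(\beta)=E_*h(X^{*\top}\beta).$$

Thus $R^2(\beta)=1-S(\beta)/H$ is a version of McFadden's pseudo-$R^2$ (14). We measure the size of the synthetic design by

$$p_*=\big\{E_*(X^{*\top}\Sigma^{-1}X^*)^{-2}\big\}^{-1/2},\qquad \Sigma=E_*X^*X^{*\top}.$$

This quantity is at most p, with equality when all synthetic points have the same leverage.

**Stability and collapse.** Let Π be the posterior given $(X_i,Y_i)_{i\le n}$, and let $\mathbb X$ be the observed covariate matrix. Under both the prior and Π,

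$$G=\tau\,(a+V(\beta))\sim\mathrm{Gamma}(p+\alpha,1),\quad\text{independently of }\beta.\tag*{[2]}$$

The second parameter of a Gamma distribution is its rate. Consider a sequence of problems with $p\to\infty$ and $a\to a_0$, and interpret limits in probability.

- The posterior is *stable* if $\Pi(\tau\ge cp)\to1$ for some $c>0$. By Eq. **2**, $V(\beta)$ then stays bounded.
- The posterior *collapses* if the law of τ converges in total variation to $\mathrm{Gamma}(\alpha,a_0)$. By Eq. **2**, $V(\beta)$ is then of order p.

## Specification of γ

We suggest choosing a plausible value $R_0^2\in(0,1)$ for the pseudo-$R^2$ and setting

$$\gamma=1/(R_0^2H).\tag*{[3]}$$

This gives γH > 1, and by *Theorem* 1 the prior concentrates at $R^2=R_0^2$. The constant H is already computed when Eq. **1** is formed. Table 1 gives values for the intercept-only simpler model.

**Table 1. The threshold and the default**

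| μ | H | Threshold 1/H | Bound 2/(1 − H) on the default prior mean of τ, for all p |
|---|---|---|---|
| 0.5 | 0.693 | 1.44 | 6.52 |
| 0.1 | 0.325 | 3.08 | 2.97 |
| 0.01 | 0.056 | 17.9 | 2.12 |

## Theoretical Properties of the Joint Prior

Proofs are in the *Supporting Information*.

**The prior.** The first result needs no further assumptions.

**Theorem 1.** *Under Eq.* **1**, *for every* $\gamma>0$,

$$E\Big[\big(S(\beta)-(H-1/\gamma)_+\big)^2\Big]\le\frac{\pi^2\alpha}{6\,p_*}.$$

*If* $\gamma H<1$, *then τ is stochastically smaller than* $\mathrm{Gamma}(\alpha,a)$. *It converges to that law in total variation as* $p_*\to\infty$ *with a fixed.*

**The posterior for arbitrary data.** The next result is deterministic, so the synthetic data may depend on the observed data in any way. Let $\Lambda=\sup_\beta\sum_i|X_i^\top\beta|/V(\beta)$.

**Theorem 2.** *For all observed data, the following hold.*

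(a) *If* $\gamma H<1$, *the posterior mean of τ is at most* $(\alpha+1)/a+\sqrt{\Lambda p/a}$. *If also* $Y^*\equiv1/2$, *the posterior of τ is stochastically smaller than* $\mathrm{Gamma}(\alpha+\operatorname{rank}\mathbb X,\,a)$.

(b) *If* $\gamma H>1$, *then for every* $t>0$,

$$\Pi(\tau\le t)\le\exp\Big\{-|a|t+n\log2+\frac{p\Lambda}{2t}+\frac{(3t+\Lambda)^2}{p_*}\Big\}.$$

Suppose $p_*\asymp p$ and $n+\Lambda=o(p)$. If $a_0<0$, part (b) with $t=|a|p_*/18$ gives stability. If $a_0>0$, part (a) gives $V(\beta)\to\infty$ under Π. Both conclusions hold for every response vector.

**The posterior when n is proportional to p.** The likelihood is now on the same exponential scale as the prior, so it could move the threshold. Fix a constant $B\ge1$.

**Condition 1.** With probability tending to one, $N(\beta)\ge\|\beta\|/B$ for all β, $\Sigma\preceq B^2I$, $\|X^*\|\le B\sqrt p$, and $p_*\ge p/B$.

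This holds for the standard synthetic designs of ref. 1 (*Remark* 2.1). It makes $V(\beta)$ comparable to $\|\beta\|$ when either is large. It also gives $\Lambda\le B\sqrt n\,\|\mathbb X\|$.

**Condition 2.** We have $n/p\to\delta\in(0,\infty)$, $a\to a_0\neq0$ in probability, and $X_i=(1,g_i)$. Given the responses and the synthetic data, the $g_i$ are independent, with densities at most B times the $N(0,I_{p-1})$ density.

The last requirement holds for i.i.d. data with standard Gaussian covariates and *any* regression function, provided that both classes have probability at least 1/B. The synthetic data may depend on the observed responses and on outside information, such as historical covariates.

**Theorem 3.** *Assume Conditions* 1 *and* 2.

(a) *If* $a_0<0$, *the posterior is stable for every δ.*

(b) *There is* $\delta_1>0$, *depending only on B, such that the posterior collapses whenever* $a_0>0$ *and* $\delta<\delta_1$.

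(c) *If the posterior collapses and* $\alpha>1$, *then for some* $c>0$ *the posterior mean of β has norm at least cp, with probability tending to one.*

For $\delta<\delta_1$, the posterior threshold is therefore exactly γH = 1. Below it, the posterior concentrates on nearly deterministic models even if the responses are coin flips.

**Separability and computation.** Suppose now that the data are i.i.d., with $g_i\sim N(0,I_{p-1})$ and $P(Y_i=1\mid g_i)=\sigma(s_0+s_1e^\top g_i)$. Here $e$ is a unit vector and $s_0,s_1$ are fixed. Let $v_i=(2Y_i-1)(1,e^\top g_i)$, and let ξ be an independent standard normal variable. Define

$$1/\delta_{\rm sep}=\min_{t\in\mathbb R^2}E(\xi-t^\top v_1)_+^2 .$$

By Theorem 1 of ref. 13, the probability that the data are separable tends to one if $\delta<\delta_{\rm sep}$ and to zero if $\delta>\delta_{\rm sep}$. For fair coin flips, $\delta_{\rm sep}=2$.

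**Theorem 4.** *In this model, assume Conditions* 1 *and* 2, *with the synthetic data independent of the covariates given the responses.*

(a) *For every* $\delta<\delta_{\rm sep}$, *the posterior collapses if* $a_0$ *is large enough.*

(b) *For every* $a_0>0$, *there is* $\delta_2<\delta_{\rm sep}$ *such that the posterior is stable for all* $\delta>\delta_2$.

(c) *If* $a_0>0$ *and* $\delta_2<\delta<\delta_{\rm sep}$, *there are* $\epsilon,c>0$ *such that the following hold with probability tending to one. The posterior density of τ is not unimodal. The set* $\mathcal A=\{\tau\le\epsilon p\}$ *has vanishing posterior probability. The Gibbs sampler that alternates exact draws of β and τ, started from* $\Pi(\cdot\mid\mathcal A)$, *remains in* $\mathcal A$ *for* $e^{cp}$ *sweeps with probability at least* $1-e^{-cp}$.

## Discussion

In a large logistic regression, the joint catalytic prior is nearly a point mass on the explained entropy, and the default puts that point at the boundary. Eq. **3** moves it inside. The resulting prior is still highly informative about $R^2$, so it is sensible to compare several values of $R_0^2$.

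Our results do not conflict with the favorable simulations in ref. 1, which have $p\le37$ and $n/p>1.6$. They also leave several questions open. The constants $\delta_1$ and $\delta_2$ are not explicit, and we have not shown that there is only one transition between them. *Theorems* 1 and 2 cover synthetic covariates resampled from the observed sample itself, but *Theorems* 3 and 4 do not. Finally, we have analyzed the posterior distribution and its mean, but not the coordinatewise median reported in ref. 1.

---

# Supporting Information

Section 1 gives the basic identities. Section 2 proves Theorems 1 and 2. Section 3 shows that the data barely change the shape of the density of τ when τ/p is small. Sections 4 and 5 prove Theorems 3 and 4.

## 1. Basic Identities

Put $z_i=(2Y_i-1)X_i$, $\theta_i=z_i^\top\beta$, and $L(\beta)=\prod_i\sigma(\theta_i)$. Given τ, the posterior of β is proportional to $e^{-U}$, where $U=\tau V-\log L$ is convex and nonnegative. We write $\langle\cdot\rangle$ for its expectation. The first two derivatives of U are bounded and $e^{-U}$ decays exponentially, which justifies the integrations by parts in β below. We use

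$$h'(t)=-t\sigma'(t),\qquad \sigma'\le h,\qquad \int h=\int t^2\sigma'(t)\,dt=\pi^2/3.$$

Substitute $u=\tau\beta$ and set $\Phi(\tau,u)=\tau V(u/\tau)$. Then

$$N(u)\le\Phi(\tau,u)\le N(u)+\tau\log2,\qquad\partial_\tau\Phi(\tau,u)=S(u/\tau).$$

Let $\nu_0$ be the probability measure proportional to $e^{-N(u)}du$. By homogeneity, $N(u)\sim\mathrm{Gamma}(p,1)$ under $\nu_0$. The posterior density of τ is $\tau^{\alpha-1}e^{-a\tau}m(\tau)/Z$, where Z is the normalizing constant and

$$m(\tau)=\frac{\tau^p\int Le^{-\tau V}d\beta}{\int e^{-N}du}=\frac{\int L(u/\tau)e^{-\Phi(\tau,u)}du}{\int e^{-N}du}\le1 .$$

Set $m(0)=\nu_0\{u:z_i^\top u>0\text{ for all }i\}$. Write $m_0$ for the function m when there are no observations. Differentiating the two expressions for m gives

$$(\log m)'=\frac p\tau-\langle V\rangle=-\langle S\rangle+\frac1\tau\sum_iJ_i,\qquad J_i=\langle-\theta_i\sigma(-\theta_i)\rangle.\tag*{[1.1]}$$

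**Lemma 1.1.** *Let* $\|w\|_*^2=w^\top\Sigma^{-1}w$. *For every bounded, continuous, integrable* $\psi\ge0$,

$$\big\langle E_*\psi(X^{*\top}\beta)\big\rangle\le\frac{\int\psi}{2p_*}\,\langle\|\nabla U\|_*\rangle.$$

*Proof.* Choose an antiderivative $\psi_1$ of ψ with $|\psi_1|\le\frac12\int\psi$. Integration by parts in the direction $\Sigma^{-1}x$ gives

$$\langle\psi(x^\top\beta)\rangle=\big\langle\psi_1(x^\top\beta)\,x^\top\Sigma^{-1}\nabla U\big\rangle\big/(x^\top\Sigma^{-1}x).$$

Average over $x=X^*$ and apply Cauchy–Schwarz, using $E_*(X^{*\top}\Sigma^{-1}w)^2=\|w\|_*^2$. □

## 2. Deterministic Bounds

**A. Proof of Theorem 1.** We have $|w^\top\nabla V|\le E_*|w^\top X^*|\le(w^\top\Sigma w)^{1/2}$. With no observations, this gives $\|\nabla U\|_*\le\tau$. At fixed u, $\partial_\tau S(u/\tau)=\tau^{-1}E_*[t^2\sigma'(t)]$, where $t=X^{*\top}\beta$. Lemma 1.1 therefore yields

$$\langle S\rangle/\tau\le\frac{\pi^2}{6p_*},\qquad\langle\partial_\tau S\rangle\le\frac{\pi^2}{6p_*}.\tag*{[2.1]}$$

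Let $W=S+\min(a,0)=S-(H-1/\gamma)_+$. Then $W\le S$ and $W^2\le(a+S)W$. The prior density of $(\tau,u)$ is proportional to $\tau^{\alpha-1}e^{-a\tau-\Phi}$, and $\partial_\tau(a\tau+\Phi)=a+S$.

Integrate by parts in τ. The boundary term at infinity vanishes because $a\tau+\Phi\ge\tau/\gamma$. The term at zero vanishes if $\alpha>1$. If $\alpha=1$, it has the sign of $W(0+)$, which equals $\min(a,0)\le0$ for almost every u. Hence

$$EW^2\le E[(a+S)W]\le E[\partial_\tau S]+(\alpha-1)E[S/\tau]\le\frac{\pi^2\alpha}{6p_*}.$$

By Eqs. 1.1 and 2.1, $m_0$ decreases from $m_0(0+)=1$, and

$$m_0(\tau)\ge e^{-\tau^2/p_*}.\tag*{[2.2]}$$

For $a>0$, monotonicity gives the stochastic ordering. Dominated convergence gives the limit. □

**B. Proof of Theorem 2.** (a) We have $\sum_iJ_i\le\Lambda\langle V\rangle$. Combining the two forms of Eq. 1.1 gives $(1+\Lambda/\tau)(\log m)'\le\Lambda p/\tau^2$, and so $(\log m)'\le\Lambda p/\tau^2$. Integrating the derivative of $\tau^{\alpha+1}e^{-a\tau}m(\tau)$ shows that, under Π,

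$$aE\tau^2\le(\alpha+1)E\tau+\Lambda p .$$

Since $(E\tau)^2\le E\tau^2$, the bound on the mean follows.

Now let $Y^*\equiv1/2$, so that V is even. Let $k=\operatorname{rank}\mathbb X$, and split $u=u_1+u_2$ along the row space and null space of $\mathbb X$. The function $Q(\tau,u_1)=\int e^{-\Phi(\tau,u_1+u_2)}du_2$ is nonincreasing in τ. It is even in $u_1$ and log-concave by Prékopa's theorem, so it is nonincreasing along rays. Therefore

$$\tau^{-k}m(\tau)\propto\int L(\beta_1)Q(\tau,\tau\beta_1)\,d\beta_1$$

is nonincreasing, which gives the ordering.

(b) Since $L\ge2^{-n}e^{-\Lambda V}$, we have $m(\tau)\ge2^{-n}(1+\Lambda/\tau)^{-p}m_0(\tau+\Lambda)$. By Eq. 2.2,

$$\log m(\tau)\ge-n\log2-p\Lambda/\tau-(\tau+\Lambda)^2/p_* .\tag*{[2.3]}$$

Compare the posterior masses of $(0,t]$ and $[2t,3t]$. Use $m\le1$ on the first interval and Eq. 2.3 on the second, and note that $\tau^{\alpha-1}$ is nondecreasing. □

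**Remark 2.1.** Let $X^*$ consist of an intercept and independent, standardized, uniformly bounded coordinates. Let $Y^*\in[q,1-q]$ for a fixed $q>0$, and let M be infinite or at least a sufficiently large multiple of p. Then Condition 1 holds. Its first inequality follows from $N\ge qE_*|X^{*\top}\beta|$ and Theorem 5.7 in the supplement of ref. 1. The second follows from Proposition 5.12 there, and the third is immediate. By the Hoeffding and Markov inequalities, with probability tending to one, at most a fraction $p^{-2}$ of the synthetic points have $\|X^*\|^2<p/2$. Since $\|X^*\|\ge1$, the fourth follows.

## 3. Flatness for Small Weights

Assume Conditions 1 and 2, and condition on the responses and the synthetic data. By passing to subsequences, we may suppose that Condition 1 holds surely and that $a\to a_0$ deterministically. Probabilities now refer to the $g_i$, and "w.h.p." means with probability tending to one.

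Fix $K\ge1$ and an upper bound Δ for n/p. In this section, positive constants c and C depend only on B, K, and Δ. Define

$$\phi(\tau)=\max\{\log m(\tau),-Kp\}\quad(0\le\tau\le p),\qquad\phi(\tau)=\log m(\tau)\quad(\tau>p).$$

**Proposition 3.1.**

(a) *For* $0\le\tau\le p$, *deleting one observation changes* $\phi(\tau)$ *by at most C in* $L^2$, *and* $\operatorname{Var}\phi(\tau)\le Cp$.

(b) *For* $0<\tau\le p$ *and* $\mathcal E_\tau=\{m(\tau)>e^{-Kp}\}$,

$$E\big[|J_i|;\mathcal E_\tau\big]\le C(\tau/p)^2+Ce^{-cp},\qquad E\big[|(\log m)'(\tau)|;\mathcal E_\tau\big]\le C\sqrt{\tau/p}+Ce^{-cp}/\tau .$$

(c) *For each fixed t, the oscillation of φ on* $[e^{-p^2},t]$ *is* $o_P(1)$. *For each fixed* $\rho>0$, $\sup_{[\rho p,p]}|\phi-E\phi|=o_P(p)$.

(d) *For each* $\eta>0$, *there is* $\epsilon=\epsilon(\eta,B,K,\Delta)\in(0,1)$ *such that w.h.p.* $|\phi(\tau)-\phi(1)|\le\eta\tau$ *for all* $\tau\in[1,\epsilon p]$.

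The proof uses two lemmas. The first shows that an observation affects Eq. 1.1 only to second order if its logit is diffuse. The second shows that logits are diffuse.

### A. One observation

**Lemma 3.2.** *Let θ have a log-concave density. Put* $F=E\sigma(\theta)$, $J=Eh'(\theta)/F$, *and* $\lambda=E\sigma'(\theta)/F$. *Then* $-1\le J\le\log(1/F)$ *and* $\lambda\le1$. *Suppose also that* $r>0$, *that* $P(\theta>r)$ *and* $P(\theta<-r)$ *are at least* $e^{-T}$, *and that* $\eta:=(T+1)/r\le1/2$. *Then*

$$\lambda\le14\eta,\qquad|J|\le14\eta^2 .$$

*Proof.* Tilt the law of θ by $\sigma(\theta)/F$. Then λ is the mean of $\sigma(-\theta)$, and J is the mean of $-\theta\sigma(-\theta)$. The latter function lies between $-1$ and $\log(1/\sigma(\theta))$. Jensen's inequality gives the first claims.

The function h is log-concave. Indeed, it is smooth and even, and on $(0,\infty)$ it is the tail integral of the log-concave function $t\sigma'(t)$. By Prékopa's theorem, $A(s)=\int_{-\infty}^sh$ and $\Psi(t)=EA(\theta+t)$ are log-concave too.

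We have $\Psi(0)\le2A(0)$ and $\Psi(-r)\ge A(0)e^{-T}$. Writing $k=Eh(\theta)=\Psi'(0)$, concavity of $\log\Psi$ gives

$$k\le\eta\Psi(0),\qquad Eh'(\theta)=\Psi''(0)\le k^2/\Psi(0)\le\eta k .$$

The same argument for $-\theta$ gives $|Eh'(\theta)|\le\eta k$.

Next, $A\le h+7\sigma$. For $s\ge0$, this follows from $A\le\pi^2/3$. For $s\le0$, we have $(A-h)'=\log(1+e^s)+|s|\sigma(s)^2\le2e^s$, so $A-h\le4\sigma$. Thus $k\le\eta(k+7F)$, and hence $k\le14\eta F$. Both bounds follow. □

### B. Random half-spaces

The next proof adapts Talagrand's argument (11).

**Lemma 3.3.** *Let* $\nu\le e^{Kp}\nu_0$ *be a probability measure, and let* $x=(1,g)$ *with* $g\sim N(0,I_{p-1})$. *Put* $T=\max_\pm\log(1/\nu\{\pm x^\top u>p\})$. *Then* $P(T>t)\le Ce^{-ct}$ *for* $0\le t\le p$.

*Proof.* Write $u=(u_0,\tilde u)$. The Gamma law of N gives $\nu(\|u\|>C_1p)\le e^{-3p}$ for a large $C_1$. If $\omega_p$ is the volume of the unit ball, then $\int e^{-N}\ge\int e^{-B\|u\|}=p!\,\omega_pB^{-p}$. For a small $c_1$ and every w, it follows that

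$$\nu\{|u_0|\le C_1p,\ \|\tilde u-w\|\le c_1p\}\le e^{Kp}\,\frac{2C_1p\,\omega_{p-1}(c_1p)^{p-1}}{p!\,\omega_pB^{-p}}\le e^{-3p}.$$

We may assume that t exceeds a large constant. Draw $k=\lfloor e^t/2\rfloor$ points $u^j$ from ν, independently of each other and of g. With probability at least $1-e^{-p}$, they all have norm at most $C_1p$ and the $\tilde u^j$ are $c_1p$-separated.

For such points, Sudakov's minoration gives $E_g\max_jg^\top\tilde u^j\ge cp\sqrt{\log k}$. The maximum is $C_1p$-Lipschitz in g. By Gaussian concentration (15), $P_g(\max_jx^\top u^j\le p)\le e^{-ct}$.

On the other hand, if $\nu\{x^\top u>p\}<e^{-t}$, then all k points miss that half-space with conditional probability at least 1/2. This event for g therefore has probability at most $2(e^{-ct}+e^{-p})$. The same argument applies to $-x$. □

### C. Proof of Proposition 3.1

(a) Let $m_{-i}$ and $\phi_{-i}$ be computed without observation i. Let $\nu_{-i}$ be the corresponding law of u given τ; at $\tau=0$, it is $\nu_0$ conditioned on the remaining constraints. These objects do not depend on $g_i$, and $\nu_{-i}\le\nu_0/m_{-i}$.

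Define $T_i$ from $\nu_{-i}$ and $X_i$ as in Lemma 3.3. On the event $\mathcal E^i=\{m_{-i}>e^{-Kp}\}$, which contains $\mathcal E_\tau$, that lemma and the density bound give

$$P(T_i>t\mid g_j,\,j\ne i)\le Ce^{-ct}\qquad(0\le t\le p).\tag*{[3.1]}$$

Also $F_i:=m/m_{-i}\ge e^{-T_i}/2$. Hence

$$0\le\phi_{-i}-\phi\le\min(T_i+1,Kp)\,\mathbf 1_{\mathcal E^i}.$$

The right side has a bounded second moment. The Efron–Stein inequality $\operatorname{Var}\phi\le\sum_iE(\phi_{-i}-\phi)^2$ completes the proof of (a).

(b) Apply Lemma 3.2 to $\theta=z_i^\top u/\tau$ under the log-concave measure $\nu_{-i}$, with $r=p/\tau$. Its three quantities are $F_i$, $J_i$, and $\lambda_i=\langle\sigma(-\theta_i)\rangle$. Considering separately the cases $(T_i+1)/r\le1/2$ and $(T_i+1)/r>1/2$, we obtain

$$|J_i|\le14(T_i+1)^3/r^2,\qquad\lambda_i\le14(T_i+1)/r .$$

When $T_i>p$, use instead $\lambda_i\le1$ and $|J_i|\le Kp$; the latter holds on $\mathcal E_\tau$ because $F_i\ge m$. Eq. 3.1 gives the asserted bound for $J_i$, and also $E[\lambda_i^2;\mathcal E_\tau]\le C/r^2+Ce^{-cp}$.

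Condition 1 implies $\Sigma\succeq B^{-2}I$. Integration by parts gives

$$\langle\|\nabla U\|_*^2\rangle=\langle\operatorname{tr}\Sigma^{-1}\nabla^2U\rangle\le B^2\sum_i\|X_i\|^2\lambda_i+\tau p/4 .$$

By Cauchy–Schwarz, the expectation of this quantity on $\mathcal E_\tau$ is at most $Cp\tau+Ce^{-cp}$. Lemma 1.1 then gives $E[\langle S\rangle;\mathcal E_\tau]\le C\sqrt{\tau/p}+Ce^{-cp}$. Insert these estimates in Eq. 1.1.

(c) On $(0,p]$, the function φ is locally Lipschitz, with $\phi'=(\log m)'\mathbf 1_{\mathcal E_\tau}$ almost everywhere. Integrating (b) proves the first claim.

For the second, $\phi(\tau)-p\log\tau$ is nonincreasing and $E\phi$ is C-Lipschitz on $[1,p]$. On a geometric grid of ratio at most $1+\zeta$ spanning $[\rho p,p]$, the supremum therefore exceeds the grid maximum by at most $C\zeta p$. The grid maximum is $O_P(\sqrt p)$ by (a). Let $\zeta\to0$.

(d) Let $D(\rho)=\sup_{1\le\tau\le\rho p}|\phi(\tau)-\phi(1)|/\tau$. By (b),

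$$ED(\rho)\le\int_1^{\rho p}E|\phi'(\tau)|\,\frac{d\tau}\tau\le C\sqrt\rho .$$

Choose ε with $C\sqrt\epsilon\le\eta/2$. Then $|E\phi(\tau)-E\phi(1)|\le\eta\tau/2$ on $[1,\epsilon p]$. By (a) and (c), the desired bound holds w.h.p. on $[\rho p,\epsilon p]$ for each fixed $\rho>0$. On $[1,\rho p]$, it fails with probability at most $C\sqrt\rho/\eta$. Let $\rho\to0$. □

**Corollary 3.4.** *Let* $a_0>0$ *and* $t_p\to\infty$. *Suppose that w.h.p.* $\phi(\tau)-\phi(1)\le a_0\tau/2$ *on* $[1,t_p)$. *Then*

$$\int_0^{t_p}\tau^{\alpha-1}\big|e^{-a\tau+\phi(\tau)-\phi(1)}-e^{-a_0\tau}\big|\,d\tau=o_P(1).$$

*If* $t_p=\infty$ *and w.h.p.* $\phi(1)\ge-(K-1)p$, *the posterior collapses.*

*Proof.* The interval $(0,e^{-p^2})$ contributes at most $e^{Kp-p^2}$. Proposition 3.1(c) handles $[e^{-p^2},t]$ for each fixed t, and the hypothesis controls the tail. Replacing $e^\phi$ by m changes the unnormalized mass by at most $p^\alpha e^{-Kp}$. Under the last assumption, this is $o(e^{\phi(1)})$. □

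## 4. Proof of Theorem 3

The joint density of the $g_i$ is at most $B^n$ times a Gaussian density. The Gaussian tail bound for the operator norm therefore gives, w.h.p.,

$$\|\mathbb X\|\le C\sqrt p,\qquad\Lambda\le C\sqrt{np}.\tag*{[4.1]}$$

Applying Eq. 2.3 on $[p/2,p]$, we find $K_0=K_0(B,\Delta,a_0)\ge1$ such that w.h.p.

$$Z\ge e^{-K_0p}.\tag*{[4.2]}$$

**A. Stability.** Take $K=K_0+|a_0|+2$. Replacing m by $e^\phi$ adds mass at most $p^\alpha e^{(|a|-K)p}=o(Z)$. Apply Proposition 3.1(d) with $\eta=|a_0|/10$, and treat $\tau<1$ as in Corollary 3.4. W.h.p.,

$$\frac{\int_0^{\epsilon p/3}\tau^{\alpha-1}e^{|a|\tau+\phi}\,d\tau}{\int_{2\epsilon p/3}^{\epsilon p}\tau^{\alpha-1}e^{|a|\tau+\phi}\,d\tau}\le Cp^\alpha e^{-(|a|/3-2\eta)\epsilon p}\to0 .$$

Hence $\Pi(\tau\le\epsilon p/3)\to0$.

**B. Collapse.** Assume $n\le p/2$ and take $K=B+4$, so that c and C depend only on B.

We first bound $\langle S\rangle$ from below. Convexity gives $U(\beta/2)\le\{U(\beta)+U(0)\}/2$, and hence $\langle e^{U/2}\rangle\le2^pe^{U(0)/2}$. Since $U(0)=(n+\tau)\log2$ and $U\ge\tau V$,

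$$\langle\|\beta\|^2\rangle\le B^2\langle V^2\rangle\le C(p+\tau)^2/\tau^2.\tag*{[4.3]}$$

Let $P_0$ be the orthogonal projection onto the null space of $\mathbb X$. Integration by parts gives

$$\langle\beta^\top P_0\nabla U\rangle=\operatorname{tr}P_0\ge p/2,\qquad\langle\|P_0\nabla U\|^2\rangle=\tau\langle\operatorname{tr}P_0\nabla^2V\rangle\le B^2p\tau\langle S\rangle .$$

By Cauchy–Schwarz and Eq. 4.3,

$$\langle S\rangle\ge c\,p\tau/(p+\tau)^2.\tag*{[4.4]}$$

Next we show that truncation is inactive. Take ε from Proposition 3.1(d) with $\eta=1$. If δ is small, Eqs. 2.3 and 4.1 give $\log m\ge-(B+1)p$ on $[\epsilon p,p]$. Proposition 3.1(d) then gives $\phi\ge-(B+3)p=-(K-1)p$ on all of $[1,p]$, w.h.p.

Thus $P(\mathcal E_\tau)\ge1/2$ throughout $[1,p]$ for large p. Eqs. 1.1 and 4.4 and Proposition 3.1(b) give

$$E\phi'(\tau)\le(-c+C\delta)\,\tau/p\qquad\text{for almost every }\tau\in[1,p].$$

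For $\tau\ge p$, Eqs. 4.1, 4.3, and 4.4 give, w.h.p. and simultaneously in τ,

$$(\log m)'\le-\langle S\rangle+\Lambda\langle V\rangle/\tau\le(-c+C\sqrt\delta)\,p/\tau .$$

Choose $\delta_1=\delta_1(B)$ small enough for the preceding steps and for both right sides to be negative.

Now fix any $a_0>0$. By Proposition 3.1(d), w.h.p. $\phi(\tau)-\phi(1)\le a_0\tau/2$ on $[1,\rho p]$ for some $\rho>0$. On $[\rho p,p]$ we have $E\phi(\tau)\le E\phi(1)$, so parts (a) and (c) of the proposition give the same bound. Beyond p, the function φ decreases. Corollary 3.4 applies with $t_p=\infty$.

**C. The posterior mean.** Constants may now depend on all fixed parameters. The posterior mean exists for $\alpha>1$, because the marginal prior density of β is $O(\|\beta\|^{-p-\alpha})$.

By Eq. 4.2 and $m_0\le1$, the prior mean of L is at least $e^{-Cp}$ w.h.p. Therefore $\Pi\le e^{Cp}\pi_{\alpha,\gamma}$, and

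$$E_\Pi[-\log L]\le\log E_\Pi[1/L]\le Cp.$$

For a unit vector β and standard Gaussian g, the variable $(1,g)^\top\beta$ has density at most 1 on $[-1/2,1/2]$. Thus $P(|\theta_i|\le t\|\beta\|)\le2Bt$ for every fixed $\beta\ne0$ and every $t>0$. Chernoff's bound gives

$$P\Big(\sum_i|\theta_i|\le\zeta n\|\beta\|\Big)\le(2eB\zeta)^n.$$

Choose ζ small and integrate over the prior. By Markov's inequality and $\Pi\le e^{Cp}\pi_{\alpha,\gamma}$, the set of such β has posterior probability $o_P(1)$.

Under collapse, $\|\beta\|\ge cp$ with posterior probability at least 1/2, w.h.p. Since the negative part of $\theta_i$ is at most $-\log\sigma(\theta_i)$,

$$\sqrt n\,\|\mathbb X\|\,\|E_\Pi\beta\|\ge E_\Pi\sum_i\theta_i\ge E_\Pi\sum_i|\theta_i|-2E_\Pi[-\log L]\ge cp^2 .$$

Eq. 4.1 finishes the proof. □

## 5. Proof of Theorem 4

**Lemma 5.1.** *If* $\delta<\delta_{\rm sep}$, *there is K, not depending on* $a_0$, *such that w.h.p.* $\log m\ge-(K-1)p$ *on* $[0,p]$.

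*Proof.* After a rotation, $z_i=(v_i,w_i)$, where the $w_i\sim N(0,I_{p-2})$ are independent of the $v_i$. Choose $t\ne0$ and $\eta\in(0,1/4)$ with $\delta E(\xi-t^\top v_1)_+^2<(1-4\eta)^2$. Put $d_i=t^\top v_i$ and

$$\mathcal C=\{y\in\mathbb R_+^n:\|y\|=1,\ y^\top d\le\eta\sqrt p\}.$$

For $y\in\mathcal C$ and $\boldsymbol\xi\sim N(0,I_n)$, we have $y^\top\boldsymbol\xi\le\|(\boldsymbol\xi-d)_+\|+\eta\sqrt p$. By the law of large numbers, w.h.p. $E_{\boldsymbol\xi}\sup_{\mathcal C}y^\top\boldsymbol\xi\le(1-3\eta)\sqrt p$. Given the $v_i$, Gordon's inequality (16) states that

$$E\inf_{y\in\mathcal C}\Big\|\sum_iy_iw_i\Big\|\ge E\|w_1\|-E_{\boldsymbol\xi}\sup_{y\in\mathcal C}y^\top\boldsymbol\xi .$$

The infimum is 1-Lipschitz in the $w_i$, so it exceeds $\eta\sqrt p$ w.h.p. For nonnegative unit vectors y outside $\mathcal C$, we have $\|\sum_iy_iv_i\|\ge\eta\sqrt p/\|t\|$. The convex hull of the $z_i$ is therefore at distance at least some $c_0>0$ from the origin. Hence some unit vector b satisfies $z_i^\top b\ge c_0$ for every i.

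W.h.p., $\max_i\|z_i\|\le2\sqrt p$. Let $u=pb+(c_0/3)\sqrt p\,g'$, with $g'\sim N(0,I_p)$. Šidák's inequality (17) bounds the Gaussian measure of an intersection of symmetric slabs from below by the product of their measures. Thus $|z_i^\top g'|\le\|z_i\|$ for all i with probability at least $2^{-n}$, and in that case u separates the data.

For a large C, we also have $P(\|u\|>Cp)\le2^{-n-1}$. The separating vectors of norm at most Cp therefore have volume at least $(cp)^{p/2}$. The density of $\nu_0$ on that ball is at least $(C'p)^{-p/2}$, because $\int e^{-N}\le p!\,\omega_pB^p$. So $m(0)\ge e^{-Cp}$. Finally, $m(\tau)\ge2^{-n-\tau}m(0)$. □

**A. Collapse under separability.** Take K from Lemma 5.1, and take ε from Proposition 3.1(d) with $\eta=1$. Then w.h.p. $\phi(\tau)-\phi(1)\le\tau$ on $[1,\epsilon p]$, and $\phi(\tau)-\phi(1)\le Kp\le K\tau/\epsilon$ beyond that interval. Corollary 3.4 gives collapse whenever $a_0\ge2K/\epsilon$.

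**B. Stability near and above the boundary.** Take $\Delta=\max(\delta,\delta_{\rm sep})+1$ and $K=K_0+2$. We claim that, for a suitable $\delta_2$ and all $\delta>\delta_2$, w.h.p.

$$\phi(0)\le-(K-2/3)p.$$

If $\delta>\delta_{\rm sep}$, this holds because $m(0)=0$ w.h.p. (13). Otherwise, let $C\ge1$ be the constant in Proposition 3.1(a), and set $\delta_2=\delta_{\rm sep}-1/(4C)$. Keeping the synthetic data fixed, extend the sample to size $n'=\lceil(\delta_{\rm sep}+1/(4C))p\rceil$, and condition also on the new responses. The extended sample is w.h.p. not separable, so its value of $E\phi(0)$ is $-Kp+o(p)$. Deleting the extra observations one at a time gives

$$E\phi(0)\le-Kp+C(n'-n)+o(p)\le-(K-1/2)p+o(p).$$

The variance bound proves the claim.

If u does not separate the data, then $L(u/\tau)\le\sum_ie^{-|z_i^\top u|/\tau}$. The function N is B-Lipschitz. Integrating by parts in the intercept coordinate, as in Lemma 1.1, gives $\int e^{-|z_i^\top u|/\tau}d\nu_0\le B\tau$. Hence $m(\tau)\le m(0)+Bn\tau$.

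Use this at $\tau=e^{-p^2}$. Proposition 3.1(c) then gives $\phi(1)\le-(K-1)p$ w.h.p. Take ε from Proposition 3.1(d) with $\eta=a_0/2$. By Corollary 3.4 with $t_p=\epsilon p$ and by Eq. 4.2, w.h.p.

$$\Pi(\tau\le\epsilon p)\le Ce^{\phi(1)}/Z\le Ce^{-p}.$$

**C. Two peaks and slow mixing.** Take K from Lemma 5.1, so that $\phi=\log m$ w.h.p. Choose ε small enough that $\Pi(\mathcal A)\to0$ and that Proposition 3.1(d) holds with $\eta=a_0/2$.

By Corollary 3.4, the law of τ under $\Pi(\cdot\mid\mathcal A)$ converges to $\mathrm{Gamma}(\alpha,a_0)$. For each fixed $\rho\in(0,1)$, its density is at most $e^{-cp}$ on $[\rho\epsilon p,\epsilon p]$. Since $\tau\le\gamma G$, almost all posterior mass lies in $(\epsilon p,Cp)$. The posterior density therefore falls and then rises, so it is not unimodal.

A Gibbs sweep draws β given τ and then sets

$$\tau'=\frac G{a+V(\beta)}\le\frac{\tau G}{N(\tau\beta)},$$

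with G as in Eq. **2**. For $\tau\le p$, the law of $u=\tau\beta$ is at most $e^{Kp}\nu_0$. With $\rho=e^{-K-2}/2$, this gives

$$P\big(N(u)\le2\rho p\mid\tau\big)\le e^{Kp}(2\rho p)^p/p!\le e^{-p}.$$

Also $P(G>2p)\le e^{-cp}$. So $\tau'\le\tau/\rho$ except with exponentially small probability.

Combining this with the density bound above, one sweep started from $\Pi(\cdot\mid\mathcal A)$ leaves $\mathcal A$ with probability at most $e^{-cp}$. At every later time, the law of the chain is at most $\Pi/\Pi(\mathcal A)$. The probability of an exit within k sweeps is therefore at most $ke^{-cp}$. Take $k=\lfloor e^{cp/2}\rfloor$. □
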